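# A Short Proof That the Expected Test Loss Rescales the Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization-Aware Minimization (GAM) rests on a theorem about random quadratic losses: given the training loss, the expected test loss has the same center and the same principal axes, and only the curvatures and the height change. The original proof computes the posterior mean of the unknown center and completes a square around it. We show that this computation is unnecessary. Under the theorem's assumptions, the training center is almost surely a center of the test loss itself, as one sees by exchanging the two centers in a single expectation. The theorem then follows by averaging the Hessian. The proof uses only basic rules of conditional expectation, covers singular and indefinite Hessians, and identifies the additive constant. We also give a short proof of the companion theorem on parameter perturbations.

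## 1 Introduction

Sharpness-Aware Minimization (SAM) evaluates the training gradient at a perturbed parameter, and this often improves generalization (Foret et al., 2021). The paper *Generalization Aware Minimization*, cited here as [GAM], proposes a Bayesian explanation. Its main result, Theorem 1, says that in a quadratic model the expected test loss is the training loss with new Hessian eigenvalues, up to a constant. Its Theorem 2 says that suitable perturbations reproduce such a change of eigenvalues.

Theorem 1 appears to involve two inference problems, one for the center of the test loss and one for its curvature. Most of the original proof is devoted to the first. We show that the first problem is absent: the assumptions force the test gradient to vanish at the training center, before any averaging.

Our contributions are:

- **A Simpler Proof:** We prove Theorem 1 of [GAM] by one exchange and one substitution. The posterior mean of the center never appears.
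- **A Stronger Conclusion:** The two losses share a center almost surely, and the additive constant is explicit. The argument also covers singular Hessians, for which a step of the original proof can fail.
- **Fewer Assumptions:** The diagonality assumption is redundant, and exchangeability of the centers can be weakened to equality of their laws.
- **Exact Perturbations:** In Theorem 2 of [GAM], $d$ perturbation steps give zero error in dimension $d$.

## 2 Related Work

### 2.1 Sharpness-Aware and Generalization-Aware Minimization

On a quadratic loss with Hessian $A$, unnormalized SAM acts as gradient descent with Hessian $A+\rho A^2$; see, for example, Behdin & Mazumder (2023). [GAM] passes to polynomials of higher degree and relates them to the test loss. The proof in its Appendix A is the only earlier proof of Theorem 1 that we know. We keep two of its ingredients: comparing coefficients in the unbiasedness assumption, and using rotation invariance to reduce to a diagonal Hessian.

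### 2.2 Unbiased and Equivariant Bayes Estimators

Our argument adapts a classical principle: under squared error, an unbiased Bayes estimator has zero Bayes risk (Blackwell & Girshick, 1954; Bickel & Blackwell, 1967; Noorbaloochi & Meeden, 2018). In probabilistic form, integrable variables with $\mathbb E[X\mid Y]=Y$ and $\mathbb E[Y\mid X]=X$ are equal (Doob, 1953; see also Bickel & Mallows, 1988). Testing against a bounded increasing function is a standard way to prove such statements, and the exchange identity we use is familiar from Stein (1986). These devices are not ours. What we add is the observation that they apply to the model of [GAM] and remove its posterior computation.

It is also well known that a rotation-equivariant matrix estimator keeps the observed eigenvectors; see Semerjian (2024, Appendix B). Our proof of Theorem 1 takes none of these results as input.

## 3 The Expected Test Loss

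### 3.1 Problem Setup and Notation

For $\theta\in\mathbb R^d$, the test and training losses are

$$L(\theta)=\tfrac12(\theta-\theta^*)^TM(\theta-\theta^*)+c,\qquad \tilde L(\theta)=\tfrac12(\theta-\tilde\theta^*)^T\tilde M(\theta-\tilde\theta^*)+\tilde c. \tag{1}$$

All six parameters are random. The matrices $M,\tilde M$ are symmetric and may be singular or indefinite, so we call $\theta^*,\tilde\theta^*$ centers rather than minima. The assumptions of [GAM] are:

- **(A1)** $(\theta^*,\tilde\theta^*)$ is independent of $(M,\tilde M,c,\tilde c)$.
- **(A2)** $M$ and $\tilde c$ are conditionally independent given $\tilde M$.
- **(A3)** $(\theta^*,\tilde\theta^*)$ and $(\tilde\theta^*,\theta^*)$ have the same law.
- **(A4)** For orthogonal $U$ and symmetric $A$, the law of $M$ given $\tilde M=UAU^T$ is the law of $UMU^T$ given $\tilde M=A$.
- **(A5)** $H(A):=\mathbb E[M\mid\tilde M=A]$ is diagonal whenever $A$ is diagonal.
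- **(A6)** $\mathbb E[\tilde L(\theta)\mid\theta^*,M,c]=L(\theta)$ for every $\theta$.

[GAM] writes (A3) and (A4) with densities. Stating them for laws includes that case. On the null, rotation-invariant set where the mean $H(A)$ does not exist, we put $H(A)=0$.

Conditional expectation has its usual meaning, so $L(\theta)$ and $\tilde L(\theta)$ are integrable for each $\theta$. (Appendix C also treats losses that are only conditionally integrable.) Each coefficient of a quadratic polynomial is a fixed linear combination of finitely many of its values. The coefficients of both losses are therefore integrable, and (A6) holds coefficient by coefficient.

### 3.2 The Test Loss Is Already Centered at the Training Center

Equation (2) below is Theorem 1 of [GAM]. Equation (3) is the stronger fact from which we derive it.

**Theorem 1.** *Assume (A1)–(A6), and write $\tilde M=\tilde Q\tilde\Lambda\tilde Q^T$ with $\tilde Q$ orthogonal and $\tilde\Lambda$ diagonal. There are a diagonal-matrix-valued function $D$ and a scalar function $C$ such that*

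$$\mathbb E[L(\theta)\mid\tilde\theta^*,\tilde M,\tilde c]=\tfrac12(\theta-\tilde\theta^*)^T\tilde QD(\tilde\Lambda)\tilde Q^T(\theta-\tilde\theta^*)+C(\tilde\theta^*,\tilde M,\tilde c). \tag{2}$$

*One may take $D(\tilde\Lambda)=H(\tilde\Lambda)$ and $C=\mathbb E[c\mid\tilde M,\tilde c]$. Moreover, almost surely,*

$$L(\theta)=\tfrac12(\theta-\tilde\theta^*)^TM(\theta-\tilde\theta^*)+c\quad\text{for all }\theta. \tag{3}$$

The proof is in Appendix A. Its idea is to compare $u=M\theta^*$ with $v=M\tilde\theta^*$. Unbiasedness makes $v-u$ orthogonal, in expectation, to $u$. By symmetry it is also orthogonal to $v$. It is then orthogonal to itself, so it vanishes. To avoid assuming second moments, the proof tests against $\tanh u$ and $\tanh v$ in place of $u$ and $v$.

### 3.3 Finitely Many Perturbations Give the Rescaled Gradient Exactly

Now fix the training loss. For a scalar function $f$ applied to each eigenvalue, let

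$$\bar L(\theta)=\tfrac12(\theta-\tilde\theta^*)^T\tilde Qf(\tilde\Lambda)\tilde Q^T(\theta-\tilde\theta^*)+\bar c.$$

Following [GAM], define the perturbation directions and the perturbed parameter by

$$g_1=\nabla\tilde L(\theta),\qquad g_t=\frac{\partial}{\partial\zeta}\nabla\tilde L(\theta+\zeta g_{t-1})\Big|_{\zeta=0},\qquad \hat\theta=\theta+\sum_{t=1}^T\gamma_tg_t. \tag{4}$$

**Theorem 2.** *Suppose $f(0)=0$.*

*(a) With $T=d$, there are real $\gamma_1,\dots,\gamma_T$ such that $\nabla\tilde L(\hat\theta)=\nabla\bar L(\theta)$ for all $\theta$.*

*(b) Suppose also that $f$ is continuous and $f'(0)=1$, and let $B,\epsilon>0$. There are $T$ and $\gamma_1,\dots,\gamma_T$, depending only on $f,B,\epsilon$, such that*

$$\|\nabla\bar L(\theta)-\nabla\tilde L(\hat\theta)\|\le\epsilon\|\theta-\tilde\theta^*\| \tag{5}$$

*for all $\theta$ and all $\tilde M$ with spectrum in $[-B,B]$.*

The proof is in Appendix B. Part (a) implies Theorem 2 of [GAM] as stated, and needs only interpolation at the eigenvalues. Part (b) covers the reading in which one sequence must serve all Hessians with bounded spectrum. For that part we follow [GAM] in using Weierstrass's theorem.

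## 4 Consequences

### 4.1 The Posterior Computation Can Be Dropped

The original proof occupies equations (14)–(29) of [GAM]. It expands the posterior loss, factors a mixed moment, and completes a square around $\mathbb E[\theta^*\mid\tilde\theta^*]$. It then expands the training loss to obtain $\mathbb E[\tilde\theta^*\mid\theta^*]=\theta^*$, reverses this conditioning, and substitutes back. Finally it treats the Hessian.

Identity (3) removes the expansion of the posterior loss, the completed square, and the conditional means of both centers. The only unobserved quantities in (3) are $M$ and $c$, and they enter linearly.

It also removes a cancellation that is not always valid. Comparing coefficients gives only $M\,\mathbb E[\tilde\theta^*\mid\theta^*]=M\theta^*$, and equation (21) of [GAM] drops the factor $M$. For a counterexample to that step, take independent uniform signs $\xi,\xi'$ and set

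$$M=\tilde M=\operatorname{diag}(1,0),\qquad c=\tilde c=0,\qquad\theta^*=(0,\xi),\qquad\tilde\theta^*=(0,\xi').$$

Let the law of $M$ given $\tilde M=A$ be the point mass at $A$. Then (A1)–(A6) hold, but $\mathbb E[\tilde\theta^*\mid\theta^*]=0\ne\theta^*$. Our proof never cancels $M$, so it needs no separate case here.

### 4.2 The Assumptions Leave No Uncertainty About the Center

**Corollary 3.** *In the setting of Theorem 1, if $M$ is invertible with positive probability, then $\theta^*=\tilde\theta^*$ almost surely. If $(\theta^*,\tilde\theta^*)$ has a Lebesgue density on $\mathbb R^{2d}$, then $M=0$ almost surely.*

*Proof.* Comparing (1) with (3) gives $M(\theta^*-\tilde\theta^*)=0$ almost surely. The events $\{\det M\ne0\}$ and $\{\theta^*\ne\tilde\theta^*\}$ are thus independent with null intersection, which gives the first claim. Under a Lebesgue density, $\theta^*-\tilde\theta^*$ lies in the kernel of any fixed nonzero matrix with probability zero. Conditioning on $M$ and using (A1) gives the second claim. $\square$

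This is why (A3) is best stated for laws.

## 5 Discussion

The rescaling theorem has a short proof because its assumptions are strong. Independence, symmetry and unbiasedness together imply that sampling can distort the curvature and height of the loss, but can move its center only along directions in which the test loss is constant. In particular, if $M$ is positive semidefinite, then $\tilde\theta^*$ already minimizes the test loss. A model with integrable losses in which $\tilde\theta^*$ has excess test loss must give up (A1), (A3) or (A6). Finding what replaces (2) in such a model is a natural next step.

## A Proof of Theorem 1

*Proof.* **Exchange.** Put $u=M\theta^*$ and $v=M\tilde\theta^*$. The quadratic and linear coefficients in (A6) give

$$\mathbb E[\tilde M\mid\theta^*,M,c]=M,\qquad\mathbb E[\tilde M\tilde\theta^*\mid\theta^*,M,c]=u.$$

By (A1), the first identity still holds when we also condition on $\tilde\theta^*$. Hence $v=\mathbb E[\tilde M\tilde\theta^*\mid\tilde\theta^*,\theta^*,M,c]$, and the tower property gives

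$$\mathbb E[v\mid\theta^*,M,c]=u. \tag{6}$$

Therefore $\mathbb E[(v-u)^T\tanh u]=0$, where $\tanh$ acts coordinatewise. By (A1) and (A3) we may exchange $u$ and $v$, so $\mathbb E[(v-u)^T\tanh v]=0$ as well. Subtracting,

$$\mathbb E\big[(v-u)^T(\tanh v-\tanh u)\big]=0.$$

Since $\tanh$ is strictly increasing, the integrand is positive unless $u=v$. Thus $M(\theta^*-\tilde\theta^*)=0$ almost surely.

**Substitute.** Moving the center of $L$ by a null vector of the symmetric matrix $M$ does not change $L$. This proves (3). Conditioning (3) on $(\tilde\theta^*,\tilde M,\tilde c)$ and using (A1) and (A2) gives¹

$$\mathbb E[L(\theta)\mid\tilde\theta^*,\tilde M,\tilde c]=\tfrac12(\theta-\tilde\theta^*)^TH(\tilde M)(\theta-\tilde\theta^*)+\mathbb E[c\mid\tilde M,\tilde c].$$

Taking means in (A4) gives $H(\tilde M)=\tilde QH(\tilde\Lambda)\tilde Q^T$, and $H(\tilde\Lambda)$ is diagonal by (A5). This proves (2). $\square$

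¹ The variable $c$ is integrable. By (3) it is integrable on the event $\{\|\tilde\theta^*\|\le n\}$, which is independent of $c$ and has positive probability for large $n$.

## B Proof of Theorem 2

*Proof.* The map $\nabla\tilde L$ is affine with linear part $\tilde M$. So, as in [GAM], $g_t=\tilde M^t(\theta-\tilde\theta^*)$ and

$$\nabla\tilde L(\hat\theta)-\nabla\bar L(\theta)=\tilde Q\big(P(\tilde\Lambda)-f(\tilde\Lambda)\big)\tilde Q^T(\theta-\tilde\theta^*),\qquad P(\lambda)=\lambda+\sum_{t=1}^T\gamma_t\lambda^{t+1}. \tag{7}$$

(a) Let $S$ be the set of nonzero eigenvalues of $\tilde M$, so $|S|\le d$. Define $\gamma_1,\dots,\gamma_d$ by Lagrange's formula:

$$\sum_{t=1}^d\gamma_t\lambda^{t-1}=\sum_{s\in S}\frac{f(s)-s}{s^2}\prod_{s'\in S\setminus\{s\}}\frac{\lambda-s'}{s-s'}.$$

Then $P=f$ on $S\cup\{0\}$, so the difference in (7) vanishes.

(b) The function $h(\lambda)=f(\lambda)/\lambda-1$, with $h(0)=0$, is continuous. Weierstrass's theorem says that a continuous function on a compact interval is a uniform limit of polynomials. Choose a polynomial $r$ with $|r-h|\le\epsilon/(2B)$ on $[-B,B]$, and set $\sum_t\gamma_t\lambda^t=r(\lambda)-r(0)$. On that interval,

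$$|P(\lambda)-f(\lambda)|=|\lambda|\,|r(\lambda)-h(\lambda)-r(0)|\le\epsilon.$$

Now (7) gives (5). $\square$

## C The Role of the Theoretical Assumptions

These extensions are not needed for the proof in Appendix A.

**Assumption (A5) follows from (A4).** We use the standard sign-change argument (Semerjian, 2024, Appendix B). Let $\Lambda$ be diagonal and let $U$ reverse the $i$th coordinate. Since $U\Lambda U^T=\Lambda$, (A4) gives $H(\Lambda)=UH(\Lambda)U^T$. Each off-diagonal entry in row $i$ equals its own negative, and so is zero.

**Assumption (A3) can be replaced by equality of the laws of $\theta^*$ and $\tilde\theta^*$.** Equation (6) does not use (A3), and by (A1) the vectors $u,v$ still have the same law. The function $\phi(z)=\sum_i\log\cosh z_i$ is strictly convex, grows at most linearly, and has gradient $\tanh z$. Therefore

$$\mathbb E\big[\phi(v)-\phi(u)-(v-u)^T\tanh u\big]=0,$$

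and the integrand is positive unless $u=v$. The substitution step is unchanged.

**Conditional integrability suffices for (2).** Under (A1)–(A6), suppose only that $\mathbb E[\,|\tilde L(\theta)|\mid\theta^*,M,c]$ and $\mathbb E[\,|L(\theta)|\mid\tilde\theta^*,\tilde M,\tilde c]$ are finite almost surely. The coefficients of each loss are then conditionally integrable in the same sense. The derivation of (6) takes place conditionally on $(\theta^*,M,c)$ and remains valid.

We finish with the reversal used in [GAM], keeping the factor $M$. Put $W=(M,\tilde M,c,\tilde c)$. By (A1), equation (6) gives $\mathbb E[v\mid\theta^*,W]=u$. Exchanging the centers gives $\mathbb E[u\mid\tilde\theta^*,W]=v$. By the tower property, (A1) and (A2),

$$\mathbb E[u\mid\tilde\theta^*,\tilde M,\tilde c]=H(\tilde M)\tilde\theta^*.$$

The expected test loss therefore has gradient $H(\tilde M)(\theta-\tilde\theta^*)$. With $H(\tilde M)=\tilde QH(\tilde\Lambda)\tilde Q^T$, this gives (2) for some $C$, which is the full conclusion of [GAM]. Identity (3), the explicit value of $C$ and Corollary 3 are asserted only for integrable losses.
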